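# Minimax Error Exponents for Dynamic Discriminant Analysis with Strong Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic supervised principal component analysis (DSPCA) classifies Gaussian data whose means and spiked covariance vary smoothly with a random index. Its theory covers twice differentiable models with a fixed number of spikes, noise variance of order $1/p$, and dimension $p$ almost as large as $n^2$. The Bayes error of such models is exponentially small in $p$. We determine how much of this exponent can be learned from $n$ observations. For $\log n\ll p\ll n^4/(\log n)^5$, the minimax expected error has exponent of order $\min(p,n^{4/5}p^{-1/5})$. When there is one spike, or the spikes are separated, we find the exponent with its exact constant. In the same range, the worst-case Bayes exponent is attainable in expectation if and only if $p=o(n^{2/3})$, and for typical training samples if and only if $p=o(n^2/\log^2n)$. A variant of DSPCA that ends with a local regression reaches both thresholds.

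## 1 Introduction

Linear discriminant analysis (LDA) separates two Gaussian classes by a hyperplane. In high dimensions it is usually fitted under sparsity (Shao et al., 2011; Cai and Zhang, 2019) or under a spiked or factor structure (Hao et al., 2015; Niu et al., 2018; Bing and Wegkamp, 2023). When the class distributions drift with an index variable, the hyperplane must drift as well. Jiang et al. (2020) and Bao and Liu (2022) study this problem under sparsity.

Ouyang, Wu, Hao and Zhang (2024), hereafter OWHZ, replace sparsity by a spiked covariance. Their method, DSPCA, projects the data onto an estimated subspace and applies LDA there. Their Corollary 1 states that the subspace is estimated consistently when the noise variance is $O(1/p)$ relative to the signal and $p(\log p)^{10}\lesssim n^2$. Since the true subspace loses no information about the label, one might hope for nearly optimal classification throughout this range.

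The Bayes error in this regime is at most $e^{-cp}$, so the natural measure of a classifier is the exponent of its error. We make three contributions, stated here for $\log n\ll p\ll n^4/(\log n)^5$.

First, no classifier attains the worst-case Bayes exponent in expectation unless $p=o(n^{2/3})$. Beyond that point the best exponent is of order $n^{4/5}p^{-1/5}$, so it falls while the Bayes exponent grows. For one spike or separated spikes we obtain the exact constant, including in the transition $p\asymp n^{2/3}$.

Second, if the error need only be small for most training samples, the threshold becomes $p=o(n^2/\log^2n)$. In this sense the range of dimensions in OWHZ can be enlarged by logarithmic factors only.

Third, a simple modification of DSPCA reaches both thresholds and attains the order of both exponents.

The mechanism behind the first result is as follows. An interval of length $h$ contains no training index with probability about $e^{-nh}$. Inside it, a spike can bend toward the mean difference by $\sqrt p\,h^2$ without being seen. A test point is then misclassified if its score on that spike has size $1/(\sqrt p\,h^2)$. The total cost $nh+1/(ph^4)$ has minimum of order $n^{4/5}p^{-1/5}$.

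Section 2 reviews related work, and Section 3 gives the method and the results. The Appendix studies the function that determines the exponent. The remaining proofs are in the Supplementary Material.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\operatorname{col}(L)$ is the column space of $L$. We use $\wedge$ and $\vee$ for minimum and maximum. The symbols $\lesssim$ and $\asymp$ hide constant factors, and $a_n\sim b_n$ means $a_n/b_n\to1$. Constants $c,C>0$ may change from line to line.

## 2 Discriminant Analysis with a Small Bayes Error

### 2.1 Error Exponents

If two classes have covariance $\Sigma$ and mean difference $\delta$, the Bayes error is $\exp\{-(1+o(1))\delta^\top\Sigma^{-1}\delta/8\}$ as the separation grows. Shao et al. (2011), Cai and Zhang (2019) and Bing and Wegkamp (2023) allow growing separation in static classification, and Lu and Zhou (2016) attain this exponent in clustering with spherical noise. The closest dynamic results are the polynomial rates of Jiang et al. (2020), Bao and Liu (2022), Hu and Yao (2024) and OWHZ. We know of no earlier minimax error exponent for dynamic discriminant analysis.

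Our proofs draw on several established ideas. These are the exponential tilting of Chernoff (1952), testing over finite nets (Birgé, 1983), and the reduction to a hardest pair in Hellinger distance (Donoho and Liu, 1991). Korostelev (1996) and Puhalskii and Spokoiny (1998) developed minimax theory on the large deviation scale. The balance between the cost of an empty region and the gain from it is familiar from Donsker and Varadhan (1975). Gaps in a random design are also known to limit regression with vanishing noise; see, for example, Peng and Yang (2026).

### 2.2 Supervised Principal Component Analysis

Suppose $\Sigma=LL^\top+\sigma^2I_p$, where $L$ has rank $k$ and $\delta\notin\operatorname{col}(L)$. For $\rho>0$, the leading $k+1$ eigenvectors of $\Sigma+\rho\delta\delta^\top$ span $\operatorname{col}(L,\delta)$, which contains $\Sigma^{-1}\delta$ (Hao et al., 2015; Niu et al., 2018). OWHZ estimate this subspace at each index by kernel smoothing.

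When $\sigma$ is small, a unit normal vector $v$ can reach the Bayes exponent only if $\|L^\top v\|=o(\sigma)$. This is much more demanding than consistency, and it is the requirement that limits dynamic classification.

## 3 Minimax Dynamic Classification

### 3.1 Dynamic Discriminant Analysis

The label $Y\in\{1,2\}$ has fixed probabilities $\pi_1,\pi_2>0$ and is independent of the index $U\in[0,1]$. As in OWHZ,
$$X\mid(Y=c,U=u)\sim\mathcal N\big(\mu^{(c)}(u),\,L(u)L(u)^\top+\sigma(u)^2I_p\big),$$
where $L(u)$ is $p\times k$ with orthogonal columns of lengths $s_1(u)\ge\dots\ge s_k(u)$. Put $\delta=\mu^{(1)}-\mu^{(2)}$.

A classifier, possibly randomized, is trained on $n$ independent copies $(x_i,u_i,y_i)$. Let $R$ be its misclassification probability given the training sample, and let $q_{3/4}(R)$ be the upper quartile of $R$. For a model class $\mathcal P$, define
$$R_n^*=\inf\sup_{\mathcal P}\mathrm E R,\qquad Q_n^*=\inf\sup_{\mathcal P}q_{3/4}(R),$$
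with infima over all classifiers. The first quantity measures expected error, and the second measures error for typical training samples.

### 3.2 Implementation

The following procedure keeps the dimension reduction of DSPCA, with bins in place of a kernel. It then lets the normal vector move within each bin, using a varying-coefficient regression (Hastie and Tibshirani, 1993).

**Algorithm 1.** The inputs are the training data, $k$, a bin width $h$ with $1/h\in\mathbb N$, and a test point $(x^*,u^*)$. Let $I$ be the bin containing $u^*$.

1. From the observations in the first half of the sample with $u_i\in I$, compute the class means $\hat\mu^{(c)}$, their difference $\hat\delta$, their midpoint $\hat\mu$, and the pooled covariance $\hat\Sigma$.
2. Compress $\hat\Sigma$ to the span of the leading $k+1$ eigenvectors of $\hat\Sigma+\hat\delta\hat\delta^\top$. Let $\hat Q$ hold the leading $k$ eigenvectors of the compression. Let $\hat e$ be the last one, signed so that $\hat e^\top\hat\delta\ge0$. Map each $x$ to $z=\hat Q^\top(x-\hat\mu)$ and $t=\hat e^\top(x-\hat\mu)$.
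3. Using the observations in the second half with $u_i\in I$, regress $t_i$ on $z_i$ and the two class indicators, with every coefficient affine in $u_i$. Let $\hat b(u)$ be the fitted coefficient of $z$.
4. Predict class 1 if $t^*>\hat b(u^*)^\top z^*$, and class 2 otherwise or if any step is undefined.

### 3.3 Theoretical Results

The class $\mathcal P$ consists of all models satisfying Assumptions 1–4. Only $p$, $\gamma$ and $\kappa\in[p^{-1/2},1]$ may vary with $n$. All other constants, including $k\ge1$, are fixed.

**Assumption 1.** The density of $U$ satisfies $C_U\le f_U\le\tilde C_U$, where $0<C_U\le1$ and $\tilde C_U\ge2$.

**Assumption 2.** The means are twice continuously differentiable. We have $\|\mu^{(c)}\|\le M$, and the entries of the first two derivatives are at most $\kappa M$ in absolute value.

**Assumption 3.** The matrix $L$ is twice continuously differentiable, with $\|L'\|_\infty\vee\|L''\|_\infty\le\kappa\Delta$. Also $\Delta_*\le s_k\le s_1\le\Delta$, and $s_j-s_{j+1}\ge\Delta_0$ for $j<k$. Here $\Delta_*>0$, $\Delta_0\ge0$ and $\Delta_*+(k-1)\Delta_0\le\Delta$.

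**Assumption 4.** The distance from $\delta(u)$ to $\operatorname{col}L(u)$ is at least $d$, where $0<d<2M$. Moreover $0<\sigma\le\gamma$ and $|\sigma'|\le\gamma$, where $\gamma^2\asymp1/p$.

**Assumption 5.** With $A=\kappa\Delta\sqrt{kp}$, we have $\log(np)=o(p\wedge n^{4/5}A^{-2/5})$.

For $\kappa=1$, Assumptions 1–4 describe the regime of Corollary 1 of OWHZ, with the signal scaled to order one. The distance $d$ combines their angle condition with their lower bound on $\|\delta\|$. They also require twice differentiable $f_U$ and $\sigma$, and a subspace of bounded dimension containing every $\operatorname{col}L(u)$. Our upper bounds do not use these extra conditions. The models in our lower bounds satisfy them, with a subspace of dimension $k+1$.

In $\mathcal P$ the squared Mahalanobis distance is at least $d^2/\gamma^2$, with equality for a constant model. The largest Bayes error is therefore $e^{-(1+o(1))\mathcal E_B}$, where
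$$\mathcal E_B=\frac{d^2}{8\gamma^2}\asymp p.$$

The attainable fraction of $\mathcal E_B$ is given by a universal function. Let $\omega(x)=1-(1+x^2)^{-1/2}$. Let $\mathcal G$ be the set of compactly supported functions on $[0,\infty)$ with 1-Lipschitz derivative. Define
$$\Lambda(\lambda)=\inf_{G\in\mathcal G}\Big\{\lambda\int_0^\infty\omega(G(s))\,ds+\frac1{1+G(0)^2}\Big\},$$
$$\lambda_n=\frac{8C_U\,n\,\gamma^{5/2}}{d^2\sqrt A},\qquad \mathcal E_n=\Lambda(\lambda_n)\,\mathcal E_B .$$
The integral is the cost of hiding a bend $G$ from the training sample. The other term is the cost of misclassifying the test point. Lemma A.1 shows that $0<\Lambda<1$ and gives $\mathcal E_n\asymp p\wedge n^{4/5}A^{-2/5}$.

**Theorem 1.** *Under Assumptions 1–5, the following hold.*

*(a) $R_n^*\ge\exp\{-(1+o(1))\mathcal E_n\}$.*

*(b) If $k=1$ or $\Delta_0>0$, then $-\log R_n^*\sim\mathcal E_n$.*

*(c) In all cases $-\log R_n^*\asymp\mathcal E_n$, and $-\log R_n^*\sim\mathcal E_B$ if and only if $\lambda_n\to\infty$. Algorithm 1 with a suitable $h$ attains both.*

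Part (a) uses only two models. They share the same constant means, eigenvalues and noise level, so the loss comes entirely from the motion of the spiked eigenvectors. The upper bound in (c) rests on the next result.

**Theorem 2.** *Under Assumptions 1–4 there are $c,C>0$ with the following property. If $\ell\ge1$ and $\eta:=\sqrt{\ell/(nh)}+h\sqrt A+\gamma\le c$, then with probability at least $1-Ch^{-1}e^{-\ell}$ Algorithm 1 satisfies*
$$R\le\exp\Big\{-\frac{(1-C\eta)\,d^2}{8(\gamma^2+CA^2h^4)}\Big\}.$$

The expected error can be dominated by rare training samples. Typical samples allow the Bayes exponent in much higher dimension.

**Theorem 3.** *Under Assumptions 1–5,*
$$-\log Q_n^*\asymp p\wedge\frac{n^4}{A^2\log^4n},$$
*and $-\log Q_n^*\sim\mathcal E_B$ if and only if $pA^2=o(n^4/\log^4n)$. Algorithm 1 with a suitable $h$ attains both, with probability tending to one.*

We now specialize to the regime of OWHZ.

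**Corollary 1.** *Suppose Assumptions 1–4 hold with $\kappa=1$, and $\log n\ll p\ll n^4/(\log n)^5$. Then*
$$-\log R_n^*\asymp p\wedge\Big(\frac{n^4}p\Big)^{1/5},\qquad-\log Q_n^*\asymp p\wedge\frac{n^4}{p\log^4n}.$$
*The first exponent is asymptotic to $\mathcal E_B$ if and only if $p=o(n^{2/3})$, and the second if and only if $p=o(n^2/\log^2n)$. If $p\gg n^{2/3}$, and $k=1$ or $\Delta_0>0$, then*
$$-\log R_n^*\sim\frac54\Big(\frac{2\,d^2\,C_U^4\,n^4}{k\,\Delta^2\,p}\Big)^{1/5}.$$

For example, take $p=n$, which is well inside the range of OWHZ. The Bayes error is at most $e^{-cn}$ for every model in the class. Yet every classifier has worst-case expected error at least $e^{-Cn^{3/5}}$.

### 3.4 Extension to Other Model Classes

The choice $\kappa=p^{-1/2}$ corresponds to loadings whose derivatives have the same size as the loadings themselves, as in time-varying factor models (Su and Wang, 2017). Then $A\asymp1$. Under Assumption 5, Theorem 1 gives $-\log R_n^*\asymp p\wedge n^{4/5}$, so the loss persists under this stronger smoothness.

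For constant parameters, $A$ can be replaced by zero in the proof of Theorem 2. Taking $h=1$ then gives the Bayes exponent in expectation whenever $1\ll p\ll n$. Finally, our lower bounds apply to every larger class, including the dynamic quadratic discriminant models of OWHZ.

## 4 Conclusion

In the strong spike model of OWHZ, the Bayes exponent can be learned in expectation only for $p=o(n^{2/3})$, and for typical samples only for $p=o(n^2/\log^2n)$. Some questions remain. The rule attaining the exact constant in Theorem 1(b) searches a large finite set and uses the constants of the class. Outside the regime $\lambda_n\to\infty$, we have shown only the correct order for Algorithm 1, and only the order of the minimax exponent when spikes may coincide. We have not determined the exponent of the original DSPCA rule.

## Appendix

For $a\ge0$, let $V(a)=\inf\{\int\omega(G):G\in\mathcal G,\ G(0)=a\}$. Then $\Lambda(\lambda)=\inf_{a\ge0}\{\lambda V(a)+(1+a^2)^{-1}\}$.

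**Lemma A.1.** *(i) The function $\Lambda$ is continuous on $(0,\infty)$, with values in $(0,1)$. It tends to 1 as $\lambda\to\infty$, and $\Lambda(\lambda)\sim\frac54(2\lambda)^{4/5}$ as $\lambda\to0$.*

*(ii) Suppose $G$ has 1-Lipschitz derivative on $[0,S]$ and $\int_0^S\omega(G)\le C$. Then $\int_0^S\omega(G)\ge V(|G(0)|)-O(S^{-1/4})$ as $S\to\infty$, uniformly in $G$.*

**Proof.** (i) The parabola $(\sqrt{2a}-s)_+^2/2$ gives $V(a)\le\sqrt{2a}\,(1\wedge a^2)$.

For a matching bound as $a\to\infty$, take $G\in\mathcal G$ with $G(0)=a$ and put $b=a^{1/4}$. Let $s_0$ be the first point where $|G|\le b$ and $|G'|\le b$. Taylor's formula gives $a\le b+bs_0+s_0^2/2$, so $s_0\ge(1-o(1))\sqrt{2a}$.

Before $s_0$, we have $|G'|>b$ wherever $|G|\le b$. Each visit to $[-b,b]$ therefore lasts at most 2. Consecutive visits are at least $2b$ apart, because $G'$ has opposite signs on them. Hence $\int\omega(G)\ge\omega(b)(s_0-2-s_0/b)$, and $V(a)\sim\sqrt{2a}$.

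Multiplying $G$ by a constant below one shows that $V$ is nondecreasing. For $c\ge1$ we have $\omega(cx)\le c^2\omega(x)$, so the map $G\mapsto cG(\cdot/\sqrt c)$ gives $V(ca)\le c^{5/2}V(a)$. Thus $V(a)>0$ for all $a>0$. It follows that $\Lambda>0$ and $\Lambda(\infty)=1$.

Since $V(a)=O(a^{5/2})$ near zero, $\Lambda<1$. As an infimum of affine functions, $\Lambda$ is concave and hence continuous. As $\lambda\to0$, near-minimizers $a$ tend to infinity, so
$$\Lambda(\lambda)\sim\inf_a\{\lambda\sqrt{2a}+a^{-2}\}=\tfrac54(2\lambda)^{4/5}.$$

(ii) By averaging, some $s$ satisfies $\omega(G(s))+\omega(G(s+S^{-1/4}))=O(1/S)$. Both values of $G$ are then $O(S^{-1/2})$, so $G'(s)=O(S^{-1/4})$. From this state, acceleration of size at most one brings $G$ to rest at zero in time $O(S^{-1/4})$. The modified function belongs to $\mathcal G$, and $\omega\le1$. ∎

## Supplementary Material

We first collect some facts used throughout. Write $x_i=\mu^{(y_i)}(u_i)+L(u_i)\theta_i+\sigma(u_i)\zeta_i$, with independent standard Gaussian vectors $\theta_i$ and $\zeta_i$.

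For a twice differentiable $F$ on $[0,1]$ and $0<t\le1/2$, Taylor's formula gives
$$\sup\|F'\|\le2t^{-1}\sup\|F\|+\tfrac12t\sup\|F''\|.\tag{S.1}$$
Since $A\gtrsim1$, every model in $\mathcal P$ satisfies
$$\|L''\|\le A,\qquad\|(\mu^{(c)})''\|\lesssim A,\qquad\|L'\|+\|(\mu^{(c)})'\|\lesssim\sqrt A.\tag{S.2}$$

The affinity $\int\sqrt{p_1p_2}$ of two densities multiplies over independent observations, and cannot decrease on passing to a statistic. For two Gaussian laws with mean difference $v$ and average covariance $\bar\Sigma$, it equals
$$\frac{(\det\Sigma_1\det\Sigma_2)^{1/4}}{(\det\bar\Sigma)^{1/2}}\exp\{-v^\top\bar\Sigma^{-1}v/8\}.\tag{S.3}$$
Let $Z=\log(p_1/p_2)$, and let $\tilde{\mathrm E}$ be expectation under the density proportional to $\sqrt{p_1p_2}$. Jensen's inequality gives
$$\int p_1\wedge p_2=\tilde{\mathrm E}e^{-|Z|/2}\int\sqrt{p_1p_2}\ \ge\ e^{-(\tilde{\mathrm E}Z^2)^{1/2}/2}\int\sqrt{p_1p_2}.\tag{S.4}$$

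Put $\mathcal E=\mathcal E_n$, $H=\mathcal E/n$, $\alpha_n=AH^2\sqrt{\mathcal E}$ and $\varsigma_n=\gamma\sqrt{\mathcal E}$. The order of $\mathcal E$ implies $\alpha_n\vee\varsigma_n\asymp1$. Define
$$\mathcal F(\alpha,\varsigma)=\inf_\varphi\Big\{C_U\int_0^\infty\omega(\varphi/\varsigma)+\frac{d^2}{8(\varsigma^2+\varphi(0)^2)}\Big\}=\frac{d^2}{8\varsigma^2}\,\Lambda\Big(\frac{8C_U\varsigma^{5/2}}{d^2\sqrt\alpha}\Big),\tag{S.5}$$
where $\varphi$ is compactly supported and has $\alpha$-Lipschitz derivative. The equality follows from the substitution $\varphi(\tau)=\varsigma G(\tau\sqrt{\alpha/\varsigma})$.

By construction, $\mathcal F(\alpha_n,\varsigma_n)=1$. By Lemma A.1, $\mathcal F$ extends continuously to $[0,\infty)^2\setminus\{(0,0)\}$, with
$$\mathcal F(0,\varsigma)=\frac{d^2}{8\varsigma^2},\qquad\mathcal F(\alpha,0)=\min_{s>0}\Big\{C_Us+\frac{d^2}{2\alpha^2s^4}\Big\}.$$

The first two lemmas serve the lower bounds.

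**Lemma S.1.** *Let $|\varrho|<1$, and let $p_\pm$ be the density of $\big(\xi,\ \pm(s+\varrho\xi)+\sqrt{1-\varrho^2}\,\zeta\big)$, where $\xi,\zeta$ are independent standard normal variables. The affinity is $\sqrt{1-\varrho^2}\,e^{-s^2/2}$. Moreover, $\tilde{\mathrm E}Z=0$ and $\tilde{\mathrm E}Z^2\le4(s^2+\varrho^2)$.*

**Proof.** The affinity follows from (S.3). Put $v=1-\varrho^2$ and $y=s+\varrho\xi$, and call the second coordinate $t$. Then $Z=2ty/v$. Under the tilted law, $t\sim\mathcal N(0,v)$ and $y\sim\mathcal N(sv,\varrho^2v)$ are independent. Hence $\tilde{\mathrm E}Z=0$ and $\tilde{\mathrm E}Z^2=4(s^2v+\varrho^2)$. ∎

**Lemma S.2.** *Fix $c>0$. Let $g=g_n\in C^2[0,1]$ satisfy $\sup|g|\to0$ and $\sup|g''|\le(1-c)A$. For large $n$ and any admissible $f_U$, there is a model $P_g\in\mathcal P$ whose law at index $u$ depends on $g$ only through $g(u)$ and $\sup|g|$. At index $u$, each of the following pairs reduces to Lemma S.1, with $1-\varrho^2\ge\gamma^2/(\gamma^2+g(u)^2)$:*

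*(i) the same class under $P_g$ and $P_{-g}$, with $s=0$;*

*(ii) class 1 under $P_g$ and class 2 under $P_{-g}$, with $s^2=(1+o(1))\,d^2/\{4(\gamma^2+g(u)^2)\}$.*

**Proof.** Let $e=\mathbf 1_p/\sqrt p$ and $a=\mathbf 1_k/\sqrt k$. Let $Q$ consist of $k$ nonconstant vectors of the orthonormal discrete cosine basis, so that $Q^\top e=0$ and $\|Q\|_\infty\le\sqrt{2/p}$. Let $D$ be a fixed diagonal matrix of admissible column lengths. Set
$$L(u)=Q\big(D^2-g(u)^2aa^\top\big)^{1/2}+g(u)\,ea^\top,\qquad\mu^{(1)}=-\mu^{(2)}=\tfrac12d'e,\qquad\sigma=\gamma,$$
where $d'=d(1-\sup g^2/\Delta_*^2)^{-1/2}\to d$.

Then $L^\top L=D^2$. The squared distance from $e$ to $\operatorname{col}L$ is $1-g^2a^\top D^{-2}a$, so Assumption 4 holds.

By (S.1), $\sup|g'|=o(\sqrt A)$. The first two derivatives of the matrix square root are $O(|gg'|)$ and $O(g'^2+|gg''|)$, and both are $o(A)$. After multiplication by $Q$, their entries are $o(\kappa)$. The entries of $g'ea^\top$ are $o(\kappa)$, and those of $g''ea^\top$ are at most $(1-c)\kappa\Delta$. Hence $P_g\in\mathcal P$.

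The law of $Q^\top X$ depends neither on the class nor on the sign of $g$. Coordinates orthogonal to $Q$ and $e$ are independent noise. The variable $e^\top X$ has mean $\pm d'/2$ and variance $\gamma^2+g^2$. Its regression coefficient on $Q^\top X$ changes sign with $g$, and the residual variance is at least $\gamma^2$. Standardize $e^\top X$, after subtracting the class mean in case (i). Take $\xi$ to be the standardized linear predictor under $P_g$. This gives the stated pairs, and the remaining coordinates are independent of them with a common law. ∎

The next lemma shows that Steps 1–2 fail only with very small probability.

**Lemma S.3.** *Apply Steps 1–2 to those of $m$ observations whose indices lie in an interval $I$ of length $h$. Suppose $\ell\ge1$ and $\eta=\sqrt{\ell/(mh)}+h\sqrt A+\gamma\le c$. With probability at least $1-Ce^{-\ell}$,*
$$\max_c\sup_{u\in I}\big\{\|\hat\mu^{(c)}-\mu^{(c)}(u)\|+\|\hat\Sigma-L(u)L(u)^\top\|\big\}<C\eta.\tag{S.6}$$
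*For any model in $\mathcal P$ that satisfies (S.6), a new observation of class $c$ at $u\in I$ has coordinates*
$$z=m_c(u)+B(u)\theta+\sigma(u)\zeta,\qquad t=\nu_c(u)+g(u)^\top\theta+\sigma(u)\zeta_0,$$
*where $B=\hat Q^\top L$, $g=L^\top\hat e$, and $(\theta,\zeta,\zeta_0)$ is standard Gaussian. On $I$, the functions $m_c,\nu_c,B,B^{-1}$ are bounded, and*
$$\|g\|\le\|(I_p-\hat Q\hat Q^\top)L\|\le C\eta,\qquad\nu_1\wedge(-\nu_2)\ge d/2-C\eta.\tag{S.7}$$

**Proof.** By Chernoff's bound, each class has $N\asymp mh$ observations in $I$, except with probability $Ce^{-\ell}$. Condition on the indices and labels, and fix $u\in I$. The data matrix of class $c$ is $\mathbf 1\mu^{(c)}(u)^\top+\Theta L(u)^\top+W$, where $\Theta$ has rows $\theta_i^\top$ and $W$ collects drift and noise.

A standard Gaussian $N\times p$ matrix has norm at most $\sqrt N+\sqrt p+\sqrt{2\ell}$, except with probability $e^{-\ell}$. Combining this with Bernstein's inequality and (S.2), we get with probability at least $1-Ce^{-\ell}$ that
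$$\|\bar\theta\|+\|\Theta^\top\Theta/N-I_k\|\lesssim\sqrt{\ell/N},\qquad\frac{\|W\|}{\sqrt N}\lesssim h\sqrt A+\gamma\,\frac{\sqrt N+\sqrt p+\sqrt\ell}{\sqrt N}\lesssim\eta.$$
The last step uses $\gamma\sqrt p\lesssim1$. This proves (S.6) at $u$, and (S.2) extends it to $I$.

The matrix $(L,\delta)$ has smallest singular value bounded below. By the Davis–Kahan theorem, the projection onto the subspace in Step 2 is within $C\eta$ of the projection onto $\operatorname{col}(L,\delta)$. The compression of $\hat\Sigma$ is then $LL^\top+O(\eta)$. A second application shows that $\hat Q\hat Q^\top$ is within $C\eta$ of the projection onto $\operatorname{col}L$. Hence $\hat e^\top\hat\delta\ge d-C\eta$, and the remaining claims follow. ∎

The exact upper bound uses the following setting. Fix $\epsilon>0$ and a test index $u\le1/2$; larger indices are handled by reflection. Put
$$T=\mathcal E^{1/5},\qquad I=[u,u+TH],\qquad m=\lceil n\mathcal E^{-1/10}\rceil,\qquad\ell=2\mathcal E.$$
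Since $H\sqrt A\lesssim\mathcal E^{-1/4}$, Lemma S.3 applies to the first $m$ observations with $\eta\asymp\mathcal E^{-1/20}$. Condition on these observations, and let $\mathcal M$ be the set of models in $\mathcal P$ satisfying (S.6).

Map the test point, and the remaining observations with index in $I$, to the coordinates $(z,t)$. Add independent $\mathcal N(0,\epsilon^2/\mathcal E)$ noise to each coordinate, and write $\bar\gamma^2=\gamma^2+\epsilon^2/\mathcal E$.

For $P_1,P_2\in\mathcal M$, let $\mathfrak a(v)$ be the affinity of the centered laws of $(z,t)$ at index $v$. Let $\mathfrak a^*$ be the affinity at index $u$ between class 1 under $P_1$ and class 2 under $P_2$. Define
$$\mathcal B(P_1,P_2)=(n-m)\,C_U\int_I\{1-\mathfrak a(v)\}\,dv-\log\mathfrak a^*.$$

**Lemma S.4.** *Suppose $k=1$ or $\Delta_0>0$. Put $\bar\alpha=\alpha_n+\epsilon$ and $\bar\varsigma=(\varsigma_n^2+\epsilon^2)^{1/2}$. Uniformly in $u$, the first $m$ observations, and $P_1,P_2\in\mathcal M$,*
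$$\mathcal B(P_1,P_2)/\mathcal E\ge\min\{2,\mathcal F(\bar\alpha,\bar\varsigma)\}-o(1).$$

**Proof.** We may assume $\mathcal B\le2\mathcal E$. Use the variable $\tau=(v-u)/H\in[0,T]$, with dots for its derivatives. Subscripts $i=1,2$ on $L,B,g,\sigma$ refer to the two models. By (S.2), the first derivatives of $L_i,B_i,g_i$ are $O(\mathcal E^{-1/4})$. Their second derivatives have norm at most $\alpha_n\mathcal E^{-1/2}$.

*Step 1: the two models agree within the spike directions.* Put $\Gamma=B_1B_1^\top-B_2B_2^\top$. The covariance of $z$ is $B_iB_i^\top+O(1/\mathcal E)$, with eigenvalues bounded above and below. So (S.3) gives $1-\mathfrak a\ge c\|\Gamma\|^2-O(\mathcal E^{-2})$, and therefore $\int_0^T\|\Gamma\|^2d\tau=O(1)$.

Each outer third of $[0,T]$ thus contains a point where $\Gamma=O(T^{-1/2})$. Since $\ddot\Gamma=O(\mathcal E^{-1/2})$, it follows that on all of $[0,T]$
$$\dot\Gamma=O(T^{-3/2}+T\mathcal E^{-1/2})=O(\mathcal E^{-3/10}),\qquad\Gamma=O(\mathcal E^{-1/10}).\tag{S.8}$$

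Next, $B_i^\top B_i=L_i^\top L_i-L_i^\top(I_p-\hat Q\hat Q^\top)L_i$, and $L_i^\top L_i$ is diagonal. By (S.7), the off-diagonal part of $B_i^\top B_i$ is $o(1)$ and its derivative is $o(\mathcal E^{-1/4})$.

Let $\mathcal K$ be the compact set of $k\times k$ matrices with orthogonal columns whose lengths obey Assumption 3. Both $B_i$ are within $o(1)$ of $\mathcal K$. Consider the map $\Psi(B)=(BB^\top,\operatorname{offdiag}B^\top B)$. Because the lengths are distinct, $\Psi$ is injective on $\mathcal K$ up to column signs.

Its differential is also injective on $\mathcal K$. Indeed, at $B=O\operatorname{diag}(s_j)$ with $O$ orthogonal, a direction $OX$ in the kernel satisfies
$$s_jX_{ij}+s_iX_{ji}=0\ \text{ for all }i,j,\qquad s_iX_{ij}+s_jX_{ji}=0\ \text{ for }i\ne j,$$
and these equations force $X=0$.

By compactness and (S.8), we can change the column signs of $L_2$ so that $B_1-B_2=o(1)$ at $\tau=0$. This does not change the model. Each $B_i$ varies by $o(1)$ on $[0,T]$, and the derivative of $\Psi(B_1)-\Psi(B_2)$ is $o(\mathcal E^{-1/4})$. Hence, on $[0,T]$,
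$$B_1-B_2=o(1),\qquad\dot B_1-\dot B_2=o(\mathcal E^{-1/4}).\tag{S.9}$$

*Step 2: the curvature of the disagreement.* Put $b_i=B_i^{-\top}g_i$, $K=B_1^\top B_2^{-\top}$ and
$$w=\tfrac12B_1^\top(b_1-b_2)=\tfrac12(g_1-Kg_2).$$
By (S.9), $K=I_k+o(1)$ and $\dot K=o(\mathcal E^{-1/4})$. Also $\ddot K=O(\mathcal E^{-1/2})$ and $g_2=o(1)$. Therefore, for large $n$,
$$\|\ddot w\|=\tfrac12\|\ddot g_1-K\ddot g_2-2\dot K\dot g_2-\ddot Kg_2\|\le(\alpha_n+o(1))\mathcal E^{-1/2}\le\bar\alpha\,\mathcal E^{-1/2}.\tag{S.10}$$

*Step 3: the affinities.* Consider the statistic $t^\circ=t-\frac12(b_1+b_2)^\top z$. Its coefficient on $\theta$ is $w$ under $P_1$ and $-K^{-1}w$ under $P_2$. Since $b_i=o(1)$, its variance under $P_i$ is $(1+o(1))(\|w\|^2+\sigma_i^2+\epsilon^2/\mathcal E)$. By (S.7), its means under the two test laws differ by at least $d-o(1)$. So (S.3) gives
$$-\log\mathfrak a^*\ge\frac{(1-o(1))\,d^2}{8(\bar\gamma^2+\|w(0)\|^2)}.\tag{S.11}$$

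At a training index with $w\ne0$, consider the two statistics
$$\frac{w^\top B_1^{-1}z}{\|w\|},\qquad\frac{t^\circ}{(\bar\gamma^2+\|w\|^2)^{1/2}}.$$
Put $\varrho^2=\|w\|^2/(\bar\gamma^2+\|w\|^2)$. Up to $o(1)$, their covariance matrices under $P_1$ and $P_2$ are
$$\begin{pmatrix}1&\varrho\\\varrho&v_1\end{pmatrix},\qquad\begin{pmatrix}1&-\varrho\\-\varrho&v_2\end{pmatrix},\qquad v_i=\frac{\|w\|^2+\sigma_i^2+\epsilon^2/\mathcal E}{\|w\|^2+\bar\gamma^2}.$$
Here $\varrho^2\vee c_\epsilon\le v_i\le1$ for some $c_\epsilon>0$, and (S.3) is uniformly continuous in this range. With $\bar v=(v_1+v_2)/2$,
$$\mathfrak a\le\frac{\{(v_1-\varrho^2)(v_2-\varrho^2)\}^{1/4}}{\bar v^{1/2}}+o(1)\le\sqrt{1-\varrho^2}+o(1)=1-\omega(\|w\|/\bar\gamma)+o(1).\tag{S.12}$$
The resulting bound is trivial when $w=0$.

*Step 4: the variational problem.* Let $\varphi$ be $\sqrt{\mathcal E}$ times the component of $w$ along $w(0)$, or along any fixed direction if $w(0)=0$. By (S.10), $|\ddot\varphi|\le\bar\alpha$. For each fixed $S$, (S.11) and (S.12) give
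$$\frac{\mathcal B}{\mathcal E}\ge C_U\int_0^S\omega(\varphi/\bar\varsigma)\,d\tau+\frac{d^2}{8(\bar\varsigma^2+\varphi(0)^2)}-o(1).$$
The integral is bounded because $\mathcal B\le2\mathcal E$, and $\bar\alpha,\bar\varsigma\in[\epsilon,C]$. Rescale as in (S.5), apply Lemma A.1(ii), and let $S\to\infty$. ∎

**Proof of Theorem 2.** Fix a bin $I$. Condition on a first half of the sample satisfying (S.6). Put $b=B^{-\top}g$ and $\beta_c=\nu_c-b^\top m_c$. Then
$$t=\beta_c(u)+b(u)^\top z+\varepsilon,\qquad\varepsilon=\sigma(u)\{\zeta_0-b(u)^\top\zeta\}.$$
By (S.2) and (S.7), $\|b\|\lesssim\eta$ and $\|b''\|+|\beta_c''|\lesssim A$ on $I$.

Let $s\in[0,1]$ be the position of $u$ within the bin. The regressor in Step 3 is $\phi=(1,s)\otimes(1_{y=1},1_{y=2},z)$. Given $u\in I$, it has bounded sub-Gaussian norm. Its second moment matrix has eigenvalues bounded below, because the density of $s$, the class probabilities and the conditional covariance of $z$ are all bounded below.

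Replace $b$ and $\beta_c$ by their linear Taylor polynomials. The resulting residual is $r=\varepsilon+O(Ah^2(1+\|z\|))$. Thus $\|\mathrm E\phi r\|\lesssim\gamma^2+Ah^2$, and $\phi r$ has sub-exponential norm $O(\gamma+Ah^2)$.

The second half has $\asymp nh$ points in $I$, except with probability $Ce^{-\ell}$. Apply Bernstein's inequality to the averages of $\phi\phi^\top$ and $\phi r$. With probability at least $1-Ce^{-\ell}$,
$$\sup_I\|\hat b-b\|\lesssim\gamma\eta+Ah^2.$$

On this event the test score $t-\hat b^\top z$ is Gaussian given the index and label. Its mean has the correct sign and size at least $d/2-C\eta$. Its variance is
$$\|B^\top(b-\hat b)\|^2+\sigma^2(1+\|\hat b\|^2)\le(1+C\eta)\gamma^2+CA^2h^4.$$
The Gaussian tail bound and a union bound over the $1/h$ bins finish the proof. ∎

**Proof of Theorem 1.** (a) It suffices to treat subsequences along which $(\alpha_n,\varsigma_n)\to(\alpha,\varsigma)$. Then $\mathcal F(\alpha,\varsigma)=1$. If $\alpha=0$, we have $\mathcal E\sim\mathcal E_B$, and the Bayes error itself gives the bound.

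Let $\alpha>0$ and fix $\epsilon>0$. If $\varsigma>0$, take a near-minimizer in (S.5). If $\varsigma=0$, take the parabola $\alpha(s-\tau)_+^2/2$, with $s$ attaining $\mathcal F(\alpha,0)$. Extend this function linearly to the left, mollify it, and shrink it slightly. We obtain a fixed compactly supported $\varphi\in C^2[0,\infty)$ with $\sup|\varphi''|<\alpha$ and
$$\limsup_n\Big\{C_U\int\omega(\varphi/\varsigma_n)+\frac{d^2}{8(\varsigma_n^2+\varphi(0)^2)}\Big\}\le1+\epsilon.\tag{S.13}$$

The function $g(u)=\mathcal E^{-1/2}\varphi(u/H)$ satisfies the conditions of Lemma S.2. Take $f_U(u)=C_U+2(1-C_U)u$, and put $J=\int\omega(g/\gamma)f_U$. Since $H\to0$,
$$nJ=(1+o(1))\,\mathcal E\,C_U\int\omega(\varphi/\varsigma_n),\qquad J\to0.$$

Fix a test index $u\le1/n$. Let $p_1$ be the joint density of the training sample and a class 1 test point under $P_g$. Let $p_2$ be the joint density with a class 2 test point under $P_{-g}$. Lemmas S.1 and S.2 give
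$$\int\sqrt{p_1p_2}\ge c\,p^{-1/2}(1-J)^ne^{-s^2/2},\qquad\frac{s^2}2=\frac{(1+o(1))\,\mathcal E\,d^2}{8(\varsigma_n^2+\varphi(0)^2)}.$$

Under the tilted law, the log likelihood ratio is a sum of independent centered terms. Since $\varrho^2\le2\omega(g/\gamma)$, its second moment is at most $8nJ/(1-J)+4s^2+4=O(\mathcal E)$. By (S.4), (S.13) and Assumption 5,
$$\int p_1\wedge p_2\ge\exp\{-(1+\epsilon+o(1))\mathcal E\}.$$

At index $u$, the expected errors of any classifier under $P_g$ and $P_{-g}$ sum to at least $(\pi_1\wedge\pi_2)\int p_1\wedge p_2$. The test index lies in $[0,1/n]$ with probability at least $C_U/n=e^{-o(\mathcal E)}$. Letting $\epsilon\to0$ proves (a).

(b) Work in the setting of Lemma S.4. The true model lies in $\mathcal M$, except with probability $Ce^{-2\mathcal E}$.

For models in $\mathcal M$, the functions $(m_c,\nu_c,B,g,\sigma)$ are bounded and $O(\sqrt A)$-Lipschitz on $I$. Round their values to multiples of $1/\mathcal E$ on a grid of spacing $1/(\mathcal E\sqrt A)$. This grid has $O(\mathcal E^{19/20})$ points. Choosing one model for each rounding pattern gives a set $\mathcal M_0\subset\mathcal M$ with $\log|\mathcal M_0|=o(\mathcal E)$. It approximates these functions, for every model in $\mathcal M$, uniformly within $O(1/\mathcal E)$. The choice can be made measurably from a countable dense subset of $\mathcal P$.

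The classifier maximizes, over $(P,c)\in\mathcal M_0\times\{1,2\}$, the Gaussian likelihood of the transformed training points in $I$ together with the test point labeled $c$. It returns the maximizing label. In what follows, indices are always drawn from the true density.

Suppose first that the transformed data follow some $P\in\mathcal M_0$. Given the indices and labels, Markov's inequality bounds the probability that a specified competitor has at least as large a likelihood by the product of the affinities. By (S.3), the affinity of a training point at $v$ is at most $\mathfrak a(v)$. Average over the indices and sum over the competitors with the wrong label. The error probability is at most
$$|\mathcal M_0|\,e^{-\min\mathcal B}\le\exp\big[-\big(\min\{2,\mathcal F(\bar\alpha,\bar\varsigma)\}-o(1)\big)\mathcal E\big].\tag{S.14}$$

Now let the truth be $P_0\in\mathcal M$, and let $P\in\mathcal M_0$ approximate it. Under $P$, the covariance of $(z,t)$ is $\Sigma=FF^\top+(\sigma^2+\epsilon^2/\mathcal E)I_{k+1}$, where $F$ stacks $B$ and $g^\top$. Thus $\|\Sigma^{-1/2}F\|\le1$ and $\|\Sigma^{-1/2}\|\le\sqrt{\mathcal E}/\epsilon$. Recall also that $\sigma\lesssim\mathcal E^{-1/2}$. After whitening by $\Sigma$, the means and covariances of the two models therefore differ by $O(\mathcal E^{-1/2})$.

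For fixed $q>1$, the $q$th moment of a Gaussian likelihood ratio is a smooth function of these differences near zero, where it takes its minimum value 1. It is therefore $1+O(1/\mathcal E)$ for each point in $I$. For all the transformed data,
$$\mathrm E_P(dP_0/dP)^q\le\{1+O(TH/\mathcal E)\}^n\{1+O(1/\mathcal E)\}=e^{O(T)}=e^{o(\mathcal E)}.$$
By Hölder's inequality, the error probability under $P_0$ is at most $e^{o(\mathcal E)}$ times the bound (S.14) raised to the power $1-1/q$.

All these bounds are uniform in $u$ and $P_0$. The points $(\alpha_n,\varsigma_n)$ stay in a compact set that avoids the origin, and $\mathcal F(\alpha_n,\varsigma_n)=1$. By uniform continuity, $\mathcal F(\bar\alpha,\bar\varsigma)\to1$ as $\epsilon\to0$, uniformly in $n$. Letting $q\to\infty$ and $\epsilon\to0$ proves (b).

(c) Apply Theorem 2 with $\ell=2\mathcal E$ and $h\sim T_0H$. Then $\eta\lesssim T_0^{-1/2}+T_0\mathcal E^{-1/4}$ and $A^2h^4\sim T_0^4\alpha_n^2/\mathcal E$. The failure probability is at most $e^{-\mathcal E}$ for large $n$. A large constant $T_0$ gives expected error at most $e^{-c\mathcal E}$.

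If $\lambda_n\to\infty$, then $\alpha_n\to0$ and $\mathcal E\sim\mathcal E_B$. Letting $T_0\to\infty$ slowly then gives the exponent $(1-o(1))\mathcal E_B$. Otherwise $\Lambda(\lambda_n)$ is bounded away from one along a subsequence, and (a) rules out the Bayes exponent. ∎

**Proof of Theorem 3.** For the upper bound, apply Theorem 2 with $\ell=2\log n$ and $h\sim T_0(\log n)/n$. Assumption 5 gives $\sqrt A\,(\log n)/n\to0$, so a large constant $T_0$ yields the stated order. If $pA^2=o(n^4/\log^4n)$, let $T_0\to\infty$ slowly. Then $\eta\to0$ and $A^2h^4=o(\gamma^2)$, which yields the Bayes exponent.

For the lower bound, let $U$ be uniform. Divide $[0,1]$ into $\lceil2n/\log n\rceil$ bins of equal width $h$. The expected number of empty bins tends to infinity, and their indicators are negatively correlated. By Chebyshev's inequality, some bin is empty with probability tending to one.

Inside each bin place a smooth bump that equals $c_0Ah^2$ on the middle third, and give it an independent random sign. For a small constant $c_0$, the sum $g$ of these bumps satisfies the conditions of Lemma S.2.

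Condition on the training sample and on all signs except that of the first empty bin. The remaining sign is uniform. Let $R_+$ and $R_-$ be the conditional errors of a classifier under its two values. Apply Lemma S.1, Lemma S.2(ii) and (S.4) to the test point alone. This gives
$$R_++R_-\ge c\,h\,p^{-1/2}\exp\{-s^2/2-(s^2+1)^{1/2}\},\qquad\frac{s^2}2=\frac{(1+o(1))\,d^2}{8(\gamma^2+c_0^2A^2h^4)}.$$

Assumption 5 implies $\log(np)=o(s^2)$. Hence $R\ge e^{-(1+o(1))s^2/2}$ with probability at least $1/2-o(1)$ under the random signs, and so also for some fixed choice of signs. Therefore
$$-\log Q_n^*\le\frac{(1+o(1))\,d^2}{8(\gamma^2+c_0^2A^2h^4)},\qquad h\sim\frac{\log n}{2n}.$$
This gives the stated order, and shows that the Bayes exponent requires $pA^2=o(n^4/\log^4n)$. ∎

**Proof of Corollary 1.** For $\kappa=1$ we have $A^2=k\Delta^2p$ and $\lambda_n\asymp np^{-3/2}$. Assumption 5 becomes the stated range of $p$. Apply Theorems 1 and 3. When $p\gg n^{2/3}$, Lemma A.1 gives
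$$\mathcal E_n\sim\frac{d^2}{8\gamma^2}\cdot\frac54(2\lambda_n)^{4/5}=\frac54\Big(\frac{2d^2C_U^4n^4}{A^2}\Big)^{1/5},$$
which is the stated constant. ∎
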